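# Exact in-sample mode estimation in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ independent observations from an unknown density on $\mathbb R^d$, we ask which observation has the largest density. We consider log-concave densities with a fixed condition number, let $d$ and $n$ grow, and determine all sample sizes for which the question can be answered. The densest observation can be identified with probability tending to one if and only if $(\log d)^2\ll\log n\ll d^{3/2}$. If $\log n$ is of smaller order than the first threshold, or of larger order than the second, every rule has worst-case error probability tending to one. The rule that succeeds throughout the window is a nearest-neighbor mode estimator in which the Euclidean ball is replaced by a convex body learned from the data.

## 1 Introduction

Mode estimators are often restricted to the sample points, which avoids a search over $\mathbb R^d$. Fonseca, Junca and Avella (n.d.) make this restriction the goal itself. For an i.i.d. sample $X_1,\dots,X_n$ with unknown distribution $\mathbb P$ and density $f$, they ask for
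$$i^*:=\operatorname*{argmax}_{i=1,\dots,n}f(X_i).\tag{1}$$
They propose a Wasserstein estimator and prove, in fixed dimension, that its distance to $X_{i^*}$ tends to zero. This leaves open whether the index $i^*$ can be found, and what happens in high dimension, which is part of their motivation.

We answer both questions for a standard nonparametric model. Fix $\kappa>1$, and let $\mathcal F_{d,\kappa}$ be the set of densities $f=e^{-V}$ with $I\preceq\nabla^2V\preceq\kappa I$. Define
$$R_{n,d}:=\inf_{\hat\imath}\sup_{f\in\mathcal F_{d,\kappa}}\mathbb P^n(\hat\imath\ne i^*),$$
where $\hat\imath$ ranges over all rules based on the sample. Our main result is that, as $d\to\infty$ and $n=n(d)\to\infty$,
$$R_{n,d}\to0\quad\Longleftrightarrow\quad(\log d)^2\ll\log n\ll d^{3/2}.\tag{2}$$
The contributions are the following.

- We construct a rule that finds $i^*$ throughout the window (2). Thus quasi-polynomially many observations suffice, although the mode of $f$ cannot be located even with $e^{d/5}$ observations.
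- We prove that both thresholds are sharp. In particular, the problem becomes impossible again when the sample is too large.
- We prove a dimension-free inequality that transfers approximation errors between strongly log-concave measures, even nearly singular ones. It lets us extrapolate to level sets containing only a bounded number of observations.

The thresholds have a heuristic explanation. With $n=d^k$ observations, $V$ can be learned at typical points to within about $\sqrt d/k$. The two smallest values $V(X_i)$ differ by about $\sqrt{d/\log n}$, and these quantities agree when $\log n\asymp(\log d)^2$. At the other end, $i^*$ can be changed by a perturbation of $V$ of size $n^{-2/d}$ that affects only $e^{O(\sqrt d)}$ observations. Detecting it requires $n^{4/d}$ of them, and these quantities agree when $\log n\asymp d^{3/2}$.

### 1.1 Related literature

Mode estimation goes back to Parzen (1962). Minimax rates appear in Tsybakov (1990) and Arias-Castro et al. (2021). In-sample estimators are studied by Abraham et al. (2003) and Dasgupta and Kpotufe (2014). These results concern the distance to the mode in fixed dimension. Sager (1979) and Kirschstein et al. (2016) locate the mode through convex sets of minimum volume. The general theory of minimum volume sets is developed in Polonik (1997) and Scott and Nowak (2006), and our estimator uses this principle.

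For growing dimension, Bizeul and Klartag (2025, 2026) approximate and learn Lipschitz functions under log-concave measures. The closest work is Baliga (2026). For a class containing $\mathcal F_{d,\kappa}$, it obtains Kullback–Leibler error $O(d/k^2)$ from $d^{O(k)}$ observations, and shows that learning in total variation takes $d^{\Theta(\sqrt d)}$ observations. Lemma 2.2(a) below is an analogue of the first result. The random field, its extension and the Gaussian comparison experiment in Section A.4.1 are used there for density and score estimation. We reprove what we need.

Those results control average errors, whereas (1) depends on a region of probability $1/n$. The window (2) opens far below the sample size needed for learning in total variation, and it closes far above it. To our knowledge, neither threshold was known.

### 1.2 Outline

Section 2 contains the transfer inequality and a covering bound. Section 3 defines the estimator. Section 4 restates probabilities and volumes of convex bodies in the terms of Section 2. Section 5 gives the consistency theorem, and Section 5.1 the lower bounds. Most proofs are in the Appendix.

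**Notation:** We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure and $x^*$ for the mode of $f$. We set
$$\ell:=\log n,\qquad\rho:=n^{-1/d},\qquad\beta:=\min\{1,\sqrt{\ell/d}\}.$$
Hessian bounds are meant in the sense of convexity, so potentials need only be $C^{1,1}$. The constants $c,C$ and those in $\lesssim,\asymp$ depend only on $\kappa$ (on $K$ in Section 2). We write $a\ll b$ for $a=o(b)$. Limits are taken as $d\to\infty$ and are uniform in $f$.

## 2 Strongly log-concave measures

Let $\mathcal U_K$ be the set of functions $U$ on $\mathbb R^d$ with $K^{-1}I\preceq\nabla^2U\preceq KI$. Let $\mathcal H_K\subset\mathcal U_K$ consist of those that are positively homogeneous of degree two. Let $\nu_U$ be the probability measure proportional to $e^{-U}$, and let $L_U=-\Delta+\nabla U\cdot\nabla$, acting componentwise on vector fields. For $k\ge1$ and a vector field $\psi$, define
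$$N_{U,k}(\psi)^2:=\langle\psi,(k+L_U)^{-1}\psi\rangle_{L^2(\nu_U)},\qquad D(U,U')^2:=\operatorname{Var}_{\nu_U}(U-U').$$

We use three known facts.

First, $\nu_U$ satisfies the Poincaré inequality and Gaussian concentration for Lipschitz functions, with constants depending only on $K$ (Bakry et al., 2014).

Second, the formula $\operatorname{Var}_{\nu_U}\varphi=\langle\nabla\varphi,(L_U+\nabla^2U)^{-1}\nabla\varphi\rangle$ of Helffer and Sjöstrand (1994) gives
$$\operatorname{Var}_{\nu_U}\varphi\asymp N_{U,1}(\nabla\varphi)^2.\tag{3}$$

Third, the ordered eigenvalues of $L_U$ dominate those for the potential $|x|^2/(2K)$. Milman (2018) deduces this from the contraction theorem of Caffarelli (2000) for optimal transport. Hence at most $(d+1)^{Kk}$ eigenvalues of $L_U$ lie in $[0,k]$.

**Lemma 2.1** (Transfer). *Let $U,U',U''\in\mathcal U_K$.*

1. *For every Lipschitz vector field $\psi$,*
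$$N_{U',k}(\psi)\le N_{U,k}(\psi)+Ck^{-1/2}\operatorname{Lip}(\psi)\,D(U,U').$$
2. *$D(U',U)\lesssim D(U,U')$ and $D(U,U'')\lesssim D(U,U')+D(U',U'')$.*
3. *There is $c_0>0$ such that $\Lambda(t):=\log\int e^{t(U-U')}d\nu_U$ satisfies $\Lambda''(t)\asymp D(U,U')^2$ on $[-c_0,1+c_0]$.*

**Lemma 2.2** (Covering). *Let $\mathcal C\subset\mathcal H_K$ be convex, $k\ge1$ and $\varepsilon\ge1/d$. Suppose that either*

*(a) $\varepsilon\ge\sqrt d/k$, or*

*(b) $N_{U,k}(\nabla U'-\nabla U'')\le\varepsilon$ for all $U,U',U''\in\mathcal C$.*

*Then, for large $d$, there is $\mathcal N\subset\mathcal C$ with $\log\#\mathcal N\le d^{Ck}$ such that $\min_{U\in\mathcal N}D(U^*,U)\le C\varepsilon$ for every $U^*\in\mathcal C$.*

## 3 Mode estimation as a minimum volume problem

The following condition is in force until Section 5.1.

**Assumption 3.1.** *$f\in\mathcal F_{d,\kappa}$ and $(\log d)^2\ll\ell\ll d^{3/2}$.*

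For a convex body $B$ with interior point $z$, define its gauge and its potential by
$$g_{B,z}(x):=\inf\{t>0:x\in t(B-z)\},\qquad U_{B,z}(x):=\tfrac d2\,g_{B,z}(\rho x)^2.$$
We call $B$ *regular about $z$* if $U_{B,z}\in\mathcal H_K$ for a constant $K$ depending only on $\kappa$. The *dilates* of $B$ are the sets $z+t(B-z)$, $t>0$. We write $D_z(A,B):=D(U_{A,z},U_{B,z})$.

We set aside $X_1$ and three further disjoint batches of $n_1:=\lfloor n/d\rfloor$ observations.

**Definition 3.1** (Minimum volume fit). *Let $\mathcal N\subset\mathbb R^d\times\mathcal H_K$ satisfy $\log\#\mathcal N\le d^{C_1k}$, and put*
$$m(k):=\lceil\rho^{-4}d^{C_1k+3}\rceil,\qquad p(k):=m(k)/n_1.$$
*For each $(z,U)\in\mathcal N$, take the smallest body $\{x:U(x-z)\le r\}$ containing $m(k)$ points of a given batch. Then $\operatorname{Fit}(\mathcal N,k)$ is the body of least volume among these.*

The constant $C_1$ is large enough for the two families used below. With Euclidean balls centered at sample points, this is the nearest-neighbor rule of Dasgupta and Kpotufe (2014). Note that
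$$0\le\log(np(k))\lesssim k\log d+\ell/d.\tag{4}$$

We distinguish two cases.

- **Case I:** $\ell\le d/\log^3d$. Put $\eta:=\max\{(\log d/\sqrt\ell)^{1/2},(\log d)^{-1/4}\}$ and $k_1:=\sqrt\ell/\eta$.
- **Case II:** $\ell>d/\log^3d$. Put $k_1:=d^{3/5}$ and $k_2:=d^{2/5}$.

**Definition 3.2** (The estimator). *Take $K$, and then $K'$, sufficiently large in terms of $\kappa$.*

1. *Take a grid of mesh $\rho/\sqrt d$ in $X_1+[-d,d]^d$, and the net of $\mathcal H_K$ from Lemma 2.2(a) with $k=k_1$ and $\varepsilon=\sqrt d/k_1$. Let $\mathcal N_1$ be their product. Compute $B_1:=\operatorname{Fit}(\mathcal N_1,k_1)$ on the first batch.*
2. *Let $z$ be the midpoint of the first two points of the second batch that lie in $B_1$. Put $U_1:=U_{B_1,z}$.*
3. *In Case I, put $\widehat B:=B_1$. In Case II, let*
$$\mathcal C:=\{U\in\mathcal H_{K'}:N_{U_1,1}(\nabla U-\nabla U_1)\le d^{1/8},\ N_{U_1,k_2}(\nabla U-\nabla U_1)\le d^{-1/25}\}.$$
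*Let $\mathcal N_2$ be its net from Lemma 2.2(b), with $k=k_2$ and $\varepsilon=3d^{-1/25}$. Compute $\widehat B:=\operatorname{Fit}(\{z\}\times\mathcal N_2,k_2)$ on the third batch.*
4. *Let $\hat\imath$ minimize $g_{\widehat B,z}(X_i-z)$ over the observations not set aside.*

If a step is undefined, the output is arbitrary. Rounding $z$ and the level of $B_1$ to a sufficiently fine grid leaves countably many possibilities for $\mathcal C$, so the rule can be taken measurable.

Step 3 is what reaches the exponent $3/2$. Our final extrapolation works from a level set containing $e^{o(\sqrt d)}$ observations, and for large $n$ the first fit needs more than that. The second fit learns only a correction to the first, and so it needs far fewer observations.

## 4 Reformulations

### 4.1 Level sets

Let $A_p=\{V\le a_p\}$ be the level set of probability $p$, and put $q_p:=e^{-a_p}\operatorname{vol}(A_p)$. We call $p=p(d)$ *admissible* if $|\log(np)|=o(\beta^2d)$. We call $z$ *deep* if $V(z)\le a_{1/n}-c\rho^2d$.

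**Theorem 4.1.** *Let $p,p'$ be admissible and let $z$ be deep.*

1. *We have $a_p-V(x^*)\asymp\rho^2d$, $\;q_p\asymp\beta p$, and $|a_p-a_{p'}|\lesssim\rho^2|\log(p/p')|/\beta=o(\rho^2d)$.*
2. *Let $a,a'=a_p+o(\rho^2d)$, $A=\{V\le a\}$ and $A'=\{V\le a'\}$. Both bodies are regular about $z$, $\frac{d}{da}\log\operatorname{vol}(A)\asymp\rho^{-2}$, and*
$$|\nabla U_{A,z}(x)-\nabla U_{A',z}(x)|\lesssim\frac{|a-a'|}{\rho^2d}|x|,\qquad D_z(A,A')\lesssim\frac{|a-a'|}{\rho^2\sqrt d}.\tag{5}$$

### 4.2 Competing bodies

**Theorem 4.2.** *If $A$ and $B$ are regular about $z$, then*
$$D_z(A,B)^2\lesssim\log\frac{\sqrt{\operatorname{vol}(A)\operatorname{vol}(B)}}{\operatorname{vol}(A\cap B)}.\tag{6}$$
*Suppose also that $A=A_p$ with $p$ admissible, that $z$ is deep, and that $D_z(A,B)\le\varepsilon$. Let $B[s]$ be the dilate of $B$ with probability $s$.*

1. *If $\varepsilon=o(1/\beta)$, then $\mathbb P(A\triangle B[p])=o(p)$.*
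2. *If $\varepsilon\le1/\beta$, then $\operatorname{vol}(B[2p])\le\operatorname{vol}(A)\exp(C\varepsilon^2+C/\beta)$.*
3. *If $d^{-1/4}\le\varepsilon=o(1)$, then $\operatorname{vol}(B[p(1+\rho^2/d)])\le\operatorname{vol}(A)(1+C\rho^2\varepsilon^2)$.*

Both theorems are proved in Section A.2.

## 5 Consistency

We first describe a single fit.

**Proposition 5.1.** *Let $p=p(k)$ be admissible, $A=A_p$ and $B=\operatorname{Fit}(\mathcal N,k)$, with $\mathcal N$ independent of the batch. Suppose that some $(z_0,U)\in\mathcal N$ has $z_0$ deep and $D(U_{A,z_0},U)\le\varepsilon$. With probability tending to one, the following hold for every deep $z$ about which $B$ is regular.*

1. *In Case I, if $\varepsilon\le1/\beta$, then $D_z(A,B)\lesssim\varepsilon+\beta^{-1/2}$.*
2. *If $d^{-1/4}\le\varepsilon=o(1)$, then $D_z(A,B)\lesssim\sqrt\varepsilon$.*

*Under either hypothesis, again with probability tending to one, $B$ is regular about its own center and about the midpoint of two independent draws from $\mathbb P(\cdot\mid B)$, and this midpoint is deep.*

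**Theorem 5.1.** *If $(\log d)^2\ll\log n\ll d^{3/2}$, the estimator of Definition 3.2 satisfies*
$$\sup_{f\in\mathcal F_{d,\kappa}}\mathbb P^n(\hat\imath\ne i^*)\to0.$$

The proofs are in Section A.3.

### 5.1 Sharpness of the two thresholds

We now drop Assumption 3.1.

**Theorem 5.2.** *Let $d\to\infty$ and $n=n(d)\to\infty$.*

1. *If $\log n=O((\log d)^2)$, or if $d^{3/2}=O(\log n)$, then $\liminf R_{n,d}>0$.*
2. *If $\log n\ll(\log d)^2$, or if $d^{3/2}\ll\log n$, then $R_{n,d}\to1$.*

The proof is in Section A.4. Applying Theorems 5.1 and 5.2 along subsequences gives the main result.

**Corollary 5.2.1.** *The equivalence (2) holds for every fixed $\kappa>1$.*

The lower bounds use laws $\gamma_W\propto e^{-W}\gamma$ with $\operatorname{Lip}(\nabla W)\le\eta_0$, where $\eta_0:=\min\{\frac1{10},\frac{\kappa-1}{\kappa+1}\}$. A fixed dilation of the data maps all these laws into $\mathcal F_{d,\kappa}$ and preserves $i^*$. They also show how different the targets $X_{i^*}$ and $x^*$ are.

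**Proposition 5.2.** *If $n\le e^{d/5}$ and $d$ is large, every estimator $\hat x$ has $\sup_{f\in\mathcal F_{d,\kappa}}\mathbb E^n|\hat x-x^*|\ge c\sqrt d$. This order is already attained by $\hat x=X_1$.*

*Proof.* Take a smooth $\phi$ with values in $[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Let $W_\pm(x)=\pm c_1\sqrt d\,x_1\phi(|x|/\sqrt d)$. For small $c_1$ we have $\operatorname{Lip}(\nabla W_\pm)\le\eta_0$, and the two modes are $\mp c_1\sqrt d\,e_1$. Since $\gamma(|x|\le\sqrt d/2)\le e^{-0.3d}$ and $|W_\pm|\le c_1d$, the two laws are within $O(e^{-d/4})$ in total variation. They therefore cannot be distinguished from $n$ observations. The last claim follows from $\mathbb E|X-x^*|^2\le\mathbb E(X-x^*)\cdot\nabla V(X)=d$. $\square$

These results are statistical. Our estimator searches very large nets, and we do not know whether the whole window can be attained in time polynomial in $n$.

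## A Proofs of Lemmas and Theorems

### A.1 Proofs for Section 2

*Proof of Lemma 2.1.* Let $Y$ and $Y'$ be the stationary solutions on the whole time axis of
$$dY=-\nabla U(Y)\,dt+\sqrt2\,dB,\qquad dY'=-\nabla U'(Y')\,dt+\sqrt2\,dB,$$
driven by the same Brownian motion. They exist and are jointly stationary because both flows contract. Reversibility and the spectral theorem give the identity
$$N_{U,k}(\psi)^2=k\,\mathbb E\Big|\int_0^\infty e^{-kt}\psi(Y_t)\,dt\Big|^2,\tag{7}$$
which is in the spirit of Kipnis and Varadhan (1986). Indeed, $\int_0^\infty\!\int_0^\infty e^{-k(s+t)-\lambda|s-t|}ds\,dt=1/(k(k+\lambda))$.

Put $\psi_0=\nabla U'-\nabla U$ and $Z_t=\int_{-\infty}^te^{-(t-s)}\psi_0(Y_s)\,ds$. By (7) and time reversal, $\|Z_t\|_{L^2}=N_{U,1}(\psi_0)$. The stationary process $S=Y'-Y+Z$ is differentiable, with
$$\dot S=-[\nabla U'(Y-Z+S)-\nabla U'(Y)]-Z.$$
Hence $S\cdot\dot S\le-|S|^2/K+(K+1)|S||Z|$. Stationarity gives $\mathbb E\,S\cdot\dot S=0$, so $\|S_t\|_{L^2}\lesssim\|Z_t\|_{L^2}$. Therefore $\|Y'_t-Y_t\|_{L^2}\lesssim N_{U,1}(\psi_0)$. By (7) and Minkowski's inequality,
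$$N_{U',k}(\psi)\le N_{U,k}(\psi)+Ck^{-1/2}\operatorname{Lip}(\psi)N_{U,1}(\psi_0).$$
This shows that $N_{U,k}$ is continuous under mollification of $U$, which justifies (3) for $C^{1,1}$ potentials and functions. Item 1 now follows from (3).

Item 2 follows from (3) and item 1 with $k=1$, applied to $\psi=\nabla U-\nabla U'$ and to $\psi=\nabla U'-\nabla U''$.

For item 3, choose $c_0$ so that $U_t=U+t(U'-U)\in\mathcal U_{2K}$ on $[-c_0,1+c_0]$. Then $\Lambda''(t)=\operatorname{Var}_{\nu_{U_t}}(U-U')$. Also $D(U,U_t)=|t|\Lambda''(0)^{1/2}$ and $D(U_t,U)=|t|\Lambda''(t)^{1/2}$. Item 1 for $\psi_0$, used in both directions, gives $\Lambda''(t)\asymp\Lambda''(0)$. $\square$

*Proof of Lemma 2.2.* Fix $U\in\mathcal C$, and let $\Pi$ be the spectral projection of $L_U$ on $[0,k]$. Let $\psi=\nabla U'-\nabla U''$ with $U',U''\in\mathcal C$. The spectral theorem gives
$$N_{U,1}((I-\Pi)\psi)^2\le\min\Big\{k^{-2}\!\int\|\nabla\psi\|_{HS}^2\,d\nu_U,\ 2N_{U,k}(\psi)^2\Big\}.$$
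Since $\|\nabla\psi\|_{HS}^2\lesssim d$, this is $O(\varepsilon^2)$ under either hypothesis.

The fields $\Pi\nabla U'$, $U'\in\mathcal C$, lie in an $L^2(\nu_U)$-ball of radius $C\sqrt d$ and dimension at most $d(d+1)^{Kk}$. Take an $\varepsilon$-net of these fields and use (3). We obtain a list $\mathcal S(U)\subset\mathcal C$, with $\log\#\mathcal S(U)\le d^{Ck}$, such that every $U^*\in\mathcal C$ has some $U'\in\mathcal S(U)$ with
$$\operatorname{Var}_{\nu_U}(U'-U^*)^{1/2}\le C_2\varepsilon,\qquad C_2\ge1.$$

Put $e=U'-U$, $U_t=U+te$ and $H(t)=\mathrm{KL}(\nu_{U_t}\|\nu_{U^*})$. Differentiation gives
$$H'(t)=-\operatorname{Cov}_{\nu_{U_t}}(e,U^*-U_t).$$
The second derivative is a variance plus a third cumulant of functions bounded by $K|x|^2$, so $|H''|\lesssim d^3$. If $D:=D(U,U^*)\ge2C_2\varepsilon$, then
$$H'(0)\le-D^2+C_2\varepsilon D\le-D^2/2\le-2d^{-2}.$$
Thus $H(d^{-6})\le H(0)-d^{-8}$ for large $d$.

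Start from a fixed element of $\mathcal C$ and repeat this step, replacing $U$ by $U_{d^{-6}}\in\mathcal C$. The initial divergence is $O(d)$. So after $O(d^9)$ steps we reach $U$ with $D(U,U^*)<2C_2\varepsilon$. Let $\mathcal N$ contain every element reachable in that many steps by any choices from the lists. Then $\log\#\mathcal N\lesssim d^{9+Ck}$, and Lemma 2.1(2) completes the proof. $\square$

### A.2 Proofs of the reformulations

**Lemma A.1.** *Let $W\in\mathcal U_K$ and $B=\{W\le a\}$. Suppose that $a-\min W\lesssim\rho^2d$ and $W(z)\le a-c\rho^2d$. Then $B$ is regular about $z$, and on $\partial B$,*
$$|x-z|\asymp|\nabla W(x)|\asymp\rho\sqrt d,\qquad(x-z)\cdot\nabla W(x)\asymp\rho^2d.$$

*Proof.* Rescale to $\rho=1$ and $z=0$. The Hessian bounds give $|x|,|\nabla W(x)|\lesssim\sqrt d$ on $B$. Convexity gives $x\cdot\nabla W(x)\ge a-W(0)\ge cd$ on $\partial B$. The displayed estimates follow.

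By mollification we may assume that $W$ is smooth. Write $g=g_{B,0}$ and $Pv=v-(\nabla g\cdot v)x$. Differentiating $W(x/g(x))=a$ gives, on $\partial B$,
$$\nabla g=\frac{\nabla W}{x\cdot\nabla W},\qquad\nabla^2g(v,v)=\frac{\nabla^2W(Pv,Pv)}{x\cdot\nabla W}.$$
Hence $\nabla^2U_{B,0}(v,v)\asymp d(\nabla g\cdot v)^2+|Pv|^2\asymp|v|^2$. Homogeneity extends this to all $x\neq0$. $\square$

#### A.2.1 Proof of Theorem 4.1

*Step 1: size of the level sets.* Convexity and integration by parts give $\mathbb EV(X)-V(x^*)\le d$. So the median $a_{1/2}$ is at most $V(x^*)+2d$. Also $f(x^*)^{1/d}\asymp1$. For $p\le1/2$, comparison of $A_p$ with balls gives
$$p^{1/d}\asymp\operatorname{vol}(A_p)^{1/d}\asymp\sqrt{(a_p-V(x^*))/d}.$$
For admissible $p$ this yields $a_p-V(x^*)\asymp\rho^2d$.

The function $F(a)=\mathbb P(V\le a)$ is log-concave by the theorem of Prékopa (1973). Since $\sqrt{V-V(x^*)}$ is $\sqrt{\kappa/2}$-Lipschitz, concentration gives $a_{1/2}-a_p\lesssim\sqrt{d\log(1/p)}$. Comparing the slope of $\log F$ with its chord gives
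$$F'(a_p)/F(a_p)\gtrsim\sqrt{\log(1/p)/d}\qquad(p\le1/4).\tag{8}$$
This bound does not use Assumption 3.1.

*Step 2: polar coordinates.* Write $A=A_p$, $a=a_p$, $q=q_p$, and suppose $V(z)\le a-c\rho^2d$. For instance, $z=x^*$ qualifies. Let $\sigma$ be the law of the radial projection from $z$ to $\partial A$ of a uniform point of $A$. For $x\in\partial A$, put
$$x_t=z+e^{t/d}(x-z),\qquad h(t)=t+a-V(x_t),\qquad b=h'(0)=1-\frac{(x-z)\cdot\nabla V(x)}d.$$
For every Borel set $S$,
$$\operatorname{vol}(S)=\operatorname{vol}(A)\,\mathbb E_\sigma\!\int1_S(x_t)e^t\,dt,\qquad\mathbb P(S)=q\,\mathbb E_\sigma\!\int1_S(x_t)e^{h(t)}dt.\tag{9}$$
Lemma A.1 gives $1-b\asymp\rho^2$. In particular, $b\le1$ and $|b|\le C$. It follows that
$$\tfrac d{da}\log\operatorname{vol}(A)=\mathbb E_\sigma(1-b)^{-1}\asymp\rho^{-2},\qquad F'(a)\asymp q\rho^{-2}.\tag{10}$$
Convexity of $V$, the inequality $e^{t/d}-1\ge t/d$, and the Hessian bound give
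$$\begin{aligned}h(t)&\le bt&&(t\in\mathbb R),\\ h(t)&\ge bt-Ct^2/d&&(|t|\le d),\\ |h(t)-t|&\lesssim\rho^2|t|&&(t\le Cd).\end{aligned}\tag{11}$$

The map $y\mapsto z+\rho y/g_{A,z}(\rho y)$ sends $\nu_{U_{A,z}}$ to $\sigma$. It is $C\rho$-Lipschitz on $\{U_{A,z}\ge d/8\}$, whose complement has measure at most $e^{-cd}$. The function $b$ is bounded and $C\rho/\sqrt d$-Lipschitz on $\partial A$. Extend the composition to a Lipschitz function on $\mathbb R^d$ and apply concentration. For a median $\bar b$ of $b$, we get
$$\sigma(|b-\bar b|>u)\le Ce^{-cdu^2}\qquad(u>0).\tag{12}$$

*Step 3: $\bar b\asymp\beta$ and $q\asymp\beta p$.* Integrating (9) over $-(\bar b_++d^{-1/2})^{-1}\le t\le0$, and using (11) and (12), gives
$$p\gtrsim q/(\bar b_++d^{-1/2}).\tag{13}$$
If $\bar b<1/2$, then $\rho\asymp1$. In that case (8), (10) and (13) give $\bar b_++d^{-1/2}\gtrsim\sqrt{\ell/d}$. As $\ell\to\infty$, we conclude that $\bar b\gtrsim\beta$ in all cases.

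Next, $p\lesssim q/\beta$. If $\rho$ is below a small constant, then $h(t)\le t/2$ for $t\le0$, so $p\le2q$. Otherwise the claim follows from (8) and (10).

Let $\Gamma=\{|b-\bar b|\le\bar b/2\}$, so that $\sigma(\Gamma^c)\le Ce^{-c\beta^2d}$. Integrating (9) over $x\in\Gamma$ and $0\le t\le d$ gives $1\gtrsim qe^{c\bar b^2d}$. Since $\log(1/q)\lesssim\ell$ and $\bar b\le1$, we get $\bar b\lesssim\beta$. Now (13) gives $q\asymp\beta p$, and so
$$F'(a_p)/F(a_p)\asymp\beta/\rho^2.\tag{14}$$
Integrating (14) completes item 1. In particular, Steps 2 and 3 apply to every deep $z$.

*Step 4: neighboring levels.* Regularity and the volume derivative in item 2 follow from Lemma A.1 and the computation (10). Rescale to $\rho=1$ and $z=0$. With $y=x/g_{A,0}(x)$,
$$\nabla U_{A,0}(x)=d\,g_{A,0}(x)\frac{\nabla V(y)}{y\cdot\nabla V(y)}.$$
Replacing $a$ by $a'$ moves $y$ by $O(|a-a'|/\sqrt d)$. So each of $g_{A,0}(x)$, $\nabla V(y)$ and $y\cdot\nabla V(y)$ changes by a relative amount $O(|a-a'|/d)$. This proves the first bound in (5). The second follows from the Poincaré inequality. $\square$

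We record that the directions outside $\Gamma$ are negligible:
$$\mathbb P\{x_t:x\notin\Gamma,\ t\le0\}\le pd^{-10}.\tag{15}$$
For $t\le-\sqrt d$, convexity gives $V(x_t)\le a-c\rho^2\sqrt d$. By (14) and log-concavity, these points have probability at most $pe^{-c\beta\sqrt d}$. By (11), (12) and Cauchy–Schwarz, the others have probability at most
$$q\sqrt d\,\mathbb E_\sigma[e^{|b|\sqrt d};\Gamma^c]\lesssim q\sqrt d\,e^{C\beta\sqrt d-c\beta^2d}.$$
Since $\beta\sqrt d\gg\log d$, (15) follows.

#### A.2.2 Proof of Theorem 4.2

Write $U=U_{A,z}$ and $U'=U_{B,z}$, and let $\Lambda$ be as in Lemma 2.1. The integral of $e^{-U_{B,z}}$ is a fixed multiple of $\operatorname{vol}(B)$, and $(U+U')/2\le\max\{U,U'\}=U_{A\cap B,z}$. Hence $\frac12(\Lambda(0)+\Lambda(1))-\Lambda(\frac12)$ is at most the logarithm in (6). Lemma 2.1(3) proves (6).

For $x\in\partial A$, define $w=w(x)$ by $x_w\in\partial B$. Regularity gives $|w|\lesssim d$. By (9), $\mathbb E_\sigma e^w=\operatorname{vol}(B)/\operatorname{vol}(A)$. Dilating $B$ adds a constant to $w$. We claim that
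$$\operatorname{Var}_\sigma w\lesssim\varepsilon^2,\qquad\log\mathbb E_\sigma e^{t(w-\mathbb E_\sigma w)}\lesssim t^2\varepsilon^2\quad(0\le t\le1+c_0).\tag{16}$$

Under $\nu_U$, the variable $U$ is $\mathrm{Gamma}(d/2,1)$ and is independent of the direction, whose law is $\sigma$. Moreover $U'=rU$ with $r=e^{-2w/d}$. Thus the conditional mean of $U-U'$ given the direction is $y=\frac d2(1-r)\le w$, and $w$ is a $C$-Lipschitz function of $y$. This gives the variance bound.

For small $t$, take an independent copy $(w',y')$. By Jensen's inequality,
$$\mathbb Ee^{t(w-\mathbb Ew)}\le\mathbb E\cosh(t(w-w'))\le\mathbb E\cosh(Ct(y-y'))\le e^{\Lambda(Ct)+\Lambda(-Ct)}\le e^{C't^2\varepsilon^2}.$$
For $t=1+c_0$, we have $0<1-t+tr\le r^t$, so
$$\mathbb Ee^{tw}\le\mathbb E(1-t+tr)^{-d/2}=e^{\Lambda(t)}\le e^{t\mathbb Ey+C\varepsilon^2}\le e^{t\mathbb Ew+C\varepsilon^2}.$$
Convexity covers the intermediate $t$, and (16) is proved.

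*Item 1.* Dilate $B$ so that $\mathbb E_\sigma w=0$. On $\Gamma$ we have $h(t)\le0$ for $t\le0$. Hence (9) and (15) give
$$\mathbb P(A\setminus B)\le q\,\mathbb E_\sigma|w|+pd^{-10}=o(p).$$
Also $\mathbb P(B\setminus A)\le q\int_0^\infty\mathbb E_\sigma[e^{bt};w>t]\,dt$. Put $u_j=\min\{1,2^{j+1}\bar b\}$ for $j\ge0$. By (16), the event $b\le u_0$ contributes to this integral at most
$$C\int_0^\infty e^{u_0t}\min\{\varepsilon^2/t^2,\ e^{-(1+c_0)u_0t}\}\,dt.$$
This is $o(1/\beta)$, by the substitution $s=u_0t$ and dominated convergence, because $u_0\asymp\beta$ and $\beta\varepsilon\to0$.

By Hölder's inequality, (12) and (16), the event $u_{j-1}<b\le u_j$ contributes at most
$$u_j^{-1}\mathbb E_\sigma[e^{u_jw};b>u_{j-1}]\lesssim\beta^{-1}\exp(Cu_j^2\varepsilon^2-cu_j^2d).$$
Since $\varepsilon^2=o(d)$ and $\beta^2d\to\infty$, the sum over the nonempty such events is $o(1/\beta)$. Thus $\mathbb P(A\triangle B)=o(p)$. Dilates are nested, so the same holds for $B[p]$.

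*Item 2.* Dilate so that $\mathbb E_\sigma w=2M/\beta$, with $M$ a large constant. By Chebyshev's inequality, $w\ge M/\beta$ on a subset of $\Gamma$ of measure at least $1/2$. There, $h\ge-o(1)$ on $[0,M/\beta]$. Hence $\mathbb P(B)\ge qM/(3\beta)\ge2p$. The volume bound follows from (16) with $t=1$.

*Item 3.* Dilate so that $\mathbb E_\sigma e^w=1$. Then $-C\varepsilon^2\le\mathbb E_\sigma w\le0$ by (16). With $t=1+c_0$ we have $w^2e^{w_+}\lesssim w^2+e^{tw}-1-tw$, and so $\mathbb E_\sigma w^2e^{w_+}\lesssim\varepsilon^2$. As the volumes agree,
$$p-\mathbb P(B)=q\,\mathbb E_\sigma\int_w^0(e^{h(t)}-e^t)\,dt.$$
By (11), the inner integral is at most $C\rho^2w^2e^w$ when $w>0$. When $w<0$ it is at most $C\rho^2|w|\int_w^0e^{h}$, which is at most $C\rho^2w^2$ on $\Gamma$. Using (15) off $\Gamma$, we get $p-\mathbb P(B)\lesssim q\rho^2\varepsilon^2$.

A further dilation by $e^{s/d}$, with $0<s\le1$, multiplies the volume by $e^s$. It adds probability at least $cqs$, since $\sigma(|w|\le1)\to1$. Finally, $p/d\lesssim q/\sqrt d\le q\varepsilon^2$. So $s=C\rho^2\varepsilon^2$ suffices. $\square$

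### A.3 Proof of estimator consistency

*Proof of Proposition 5.1.* For a fixed pair in $\mathcal N$, the probability of the fitted body is the $m(k)$-th order statistic of $n_1$ uniform variables. By Chernoff's bound, it lies in $p(1\pm\rho^2/d)$ except with probability $2\exp(-c\rho^4m(k)/d^2)$. By the choice of $m(k)$, this holds for all pairs with probability tending to one. We work on that event. Minimality of $B$ then bounds $\operatorname{vol}(B)$ through Theorem 4.2, applied to the pair $(z_0,U)$. Write $a=a_p$ and $q=q_p$.

*Item 1.* Here $\rho\asymp1$ and $\beta\to0$. Put $T=C(\varepsilon^2+1/\beta)=o(d)$, so that $\operatorname{vol}(B)\le e^T\operatorname{vol}(A)$. Let $A'=\{V\le a+T\}$. Then
$$\mathbb P(B\setminus A')\le e^{-a-T}\operatorname{vol}(B)\le q=o(p).$$
Therefore $(B\cap A')\setminus A_{p/2}$ has probability at least $p/3$. On this set $f\le e^{-a+C/\beta}$, by Theorem 4.1. Since $p\ge q$, we get $\operatorname{vol}(B\cap A')\ge e^{-C/\beta}\operatorname{vol}(A)/3$. Also $\operatorname{vol}(A')\le e^{CT}\operatorname{vol}(A)$.

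Now (6) gives $D_z(A',B)\lesssim\sqrt T$, and (5) gives $D_z(A,A')\lesssim T/\sqrt d\le\sqrt T$. Lemma 2.1(2) proves item 1.

*Item 2.* We have
$$\int_{A\triangle B}|f-e^{-a}|=p-\mathbb P(B)+e^{-a}(\operatorname{vol}(B)-\operatorname{vol}(A))\lesssim q\rho^2\varepsilon^2.$$
The layer $\{|V-a|\le\rho^2\varepsilon\}$ has volume $O(\varepsilon)\operatorname{vol}(A)$. Outside it, the integrand is at least $e^{-a}\rho^2\varepsilon/2$. Hence $\operatorname{vol}(A\triangle B)\lesssim\varepsilon\operatorname{vol}(A)$, and (6) proves item 2. Putting $A'=A$, we again have $\mathbb P(B\setminus A')=o(p)$.

*The centers.* In both situations $\operatorname{vol}(B)^{1/d}\asymp\rho$. The upper bound was shown above, and the lower bound follows from $\mathbb P(B)\ge p/2$ and $f\le C^d$. Thus $B=\{U_B(\cdot-z_B)\le r\}$ with $r\asymp\rho^2d$, and $B$ is regular about $z_B$.

For small $c_1$, every ball of radius $c_1\rho\sqrt d$ has probability at most $(Cc_1\rho)^d\le2^{-d}/n=o(p)$. So, with probability tending to one, two draws from $\mathbb P(\cdot\mid B)$ lie in $A'$ and are at least $c_1\rho\sqrt d$ apart. By strong convexity, their midpoint $z$ is deep and satisfies $U_B(z-z_B)\le r-c\rho^2d$. Lemma A.1 shows that $B$ is regular about $z$. $\square$

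*Proof of Theorem 5.1.* All statements below hold with probability tending to one. Since $\mathbb E|X_1-x^*|^2\le d$, the grid contains a point $z_0$ within $\rho$ of $x^*$. This point is deep, and we take $K$ to be the corresponding regularity constant in Theorem 4.1. The grid has log-cardinality $O(d^2)$. Hence $\mathcal N_1$ satisfies the hypothesis of Proposition 5.1 with $\varepsilon=C\sqrt d/k_1$, provided that $p_1:=p(k_1)$ is admissible.

We show that $z$ is deep, that $\widehat B$ is regular about $z$, and that some admissible $\hat p$ satisfies
$$\log(n\hat p)=o(\sqrt d),\qquad D_z(A_{\hat p},\widehat B)=o(1/\beta).\tag{17}$$

*Case I.* By (4), $\log(np_1)\lesssim\sqrt\ell\,(\log d)/\eta$. By the choice of $\eta$, this is both $o(\ell)$ and $o(\sqrt d)$. Also $\varepsilon=C\eta/\beta$, with $\eta\to0$ and $\beta\to0$. Proposition 5.1(1) gives (17) with $\hat p=p_1$.

*Case II.* Put $p_2=p(k_2)$. By (4) and $\ell\ll d^{3/2}$,
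$$\log(np_1)\lesssim d^{3/5}\log d,\qquad\log(np_2)=o(\sqrt d).$$
Since $\beta^2d\ge d/\log^3d$, both $p_1$ and $p_2$ are admissible. Proposition 5.1(2) gives $D(U_1,U_{A_{p_1},z})\lesssim d^{-1/20}$. Take $K'$ larger than the regularity constants of $B_1$, $A_{p_1}$ and $A_{p_2}$ about $z$. Theorem 4.1 gives
$$\|\nabla U_{A_{p_2},z}-\nabla U_{A_{p_1},z}\|_{L^2(\nu_{U_1})}\lesssim\frac{\log(p_1/p_2)}{\beta\sqrt d}=o(d^{1/8}).$$
For every $\psi$ we have $N_{U_1,k}(\psi)\le\min\{N_{U_1,1}(\psi),k^{-1/2}\|\psi\|_{L^2(\nu_{U_1})}\}$. Therefore
$$N_{U_1,k}(\nabla U_{A_{p_2},z}-\nabla U_1)\le Cd^{-1/20}+o(d^{1/8})k^{-1/2}.$$
Taking $k=1$ and $k=k_2$ shows that $U_{A_{p_2},z}\in\mathcal C$.

The set $\mathcal C$ is convex. For $U,U',U''\in\mathcal C$, Lemma 2.1(1) gives
$$N_{U,k_2}(\nabla U'-\nabla U'')\le2d^{-1/25}+Cd^{-1/5}d^{1/8}\le3d^{-1/25}.$$
So Lemma 2.2(b) applies. Proposition 5.1(2), used conditionally on $X_1$ and the first two batches, gives $D_z(A_{p_2},\widehat B)\lesssim d^{-1/50}$. This proves (17) with $\hat p=p_2$.

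*Selection.* Fix an integer $J$, and put $s_j=j/(Jn)$ for $1\le j\le J^2$. By Theorem 4.1, (17) and Lemma 2.1(2),
$$D_z(A_{s_j},\widehat B)\lesssim\frac{|\log(\hat p/s_j)|}{\beta\sqrt d}+D_z(A_{\hat p},\widehat B)=o(1/\beta).$$
Theorem 4.2(1) gives $\mathbb P(A_{s_j}\triangle\widehat B[s_j])=o(1/n)$. The observations used in Step 4 are independent of $(\widehat B,z)$, so with probability tending to one none of them lies in these $J^2$ sets. The probability that an observation set aside lies in $A_{J/n}$ is $O(J/d)$.

Outside these events, $\hat\imath=i^*$ whenever the first of the sets $A_{s_j}$ that contains an observation contains exactly one. This fails with probability at most
$$e^{-J}+\sum_{j=1}^{J^2}\binom n2\frac1{(Jn)^2}\Big(1-\frac{j-1}{Jn}\Big)^{n-2}=O(1/J).$$
Let $d\to\infty$ and then $J\to\infty$. $\square$

### A.4 Proof of Theorem 5.2

Put $\omega=\rho^2/\beta$. Fix a rule $\hat\imath$, conditioning on its randomization if it has any. For an integer $J$, let $I_1,\dots,I_J$ be the $J$ indices other than $\hat\imath$ with the smallest norms $|X_i|$.

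**Lemma A.2.** *In either regime of Theorem 5.2(1), let the data have law $\gamma^n$, and let $\xi_1,\dots,\xi_n$ be further random variables. Fix $J$ and $r>0$. Suppose that*
$$\Pr\big(\min_j\xi_{I_j}+r<\xi_{\hat\imath}\mid X_1,\dots,X_n\big)\ge\pi-o_P(1).$$
*Then $\hat\imath$ fails to minimize $|X_i|^2/2+\omega\xi_i$ with probability at least $(1-e^{-cr})^J\pi-o(1)$.*

*Proof.* Let $F$ be the distribution function of $|X|^2/2$, and let $a$ be its $(J+1)$-st smallest sample value. Then $F(a)=O_P(1/n)$. With probability tending to one, $F'(a)/F(a)\ge c/\omega$. For small samples this is (8). For large samples it follows from $a\lesssim\rho^2d=o(1)$ and $F'(a)/F(a)\ge e^{-a}d/(2a)$.

Given $a$, the $J$ smaller values, in random order, are independent with distribution function $F/F(a)$. By log-concavity, all of them exceed $a-\omega r$ with probability at least $(1-e^{-cr})^J$. On that event $|X_{I_j}|^2/2\le|X_{\hat\imath}|^2/2+\omega r$ for every $j$, which proves the lemma. $\square$

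In each regime we construct a prior depending on a fixed number $s>0$. Some $s$ is allowed under the hypothesis of item 1, and every $s$ is allowed under that of item 2. We will obtain, for all $J$ and $r$,
$$\liminf R_{n,d}\ge(1-e^{-cr})^J\Pr\Big(\min_{1\le j\le J}Y_j+r<\min\{Y_0,0\}\Big).\tag{18}$$
Here $Y_j=s\zeta_j$ for small samples and $Y_j=c's^2\sin(\zeta_j/s)$ for large samples, where the $\zeta_j$ are independent standard Gaussians.

This implies the theorem. For item 1, take $J=1$ and $r$ small. For item 2, take $r=\sqrt s$ and let $s\to\infty$. The right side of (18) tends to $\Pr(\min_{1\le j\le J}\zeta_j<\min\{\zeta_0,0\})$, which tends to one as $J\to\infty$.

#### A.4.1 Small samples

The field below is that of Baliga (2026, Section 5), with a radial cutoff. Let $s\le c_2\liminf(\log d)/\sqrt\ell$, with $c_2$ small. Put
$$k=40\lceil1+\ell/\log d\rceil,\qquad\alpha=s\omega.$$
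Then $d^{-k/4}\le(nd)^{-10}$, $\alpha^2=o(d)$, and eventually $\alpha k/\sqrt d\le Cc_2$.

Take a smooth $\chi$ with values in $[0,1]$, supported in $[1/2,2]$ and equal to $1$ on $[3/4,5/4]$. For a tensor $\mathsf T$ with independent standard Gaussian entries, define
$$\Phi(x)=\chi(|x|/\sqrt d)\,(x/|x|)^{\otimes k},\qquad W(x)=\alpha\langle\mathsf T,\Phi(x)\rangle.$$

*Step 1: the data reveal almost nothing about the values $W(X_i)$.* Let $Z=\int e^{-W}d\gamma$ and $\bar Z=\mathbb EZ=e^{\alpha^2/2}(1-O(e^{-cd}))$. Let $\bar\gamma=e^{\alpha^2|\Phi|^2/2}\gamma/\bar Z$, a probability measure bounded by $2\gamma$.

Call a pair of points *typical* if $\chi=1$ at both and the cosine of their angle is at most $d^{-1/4}$ in absolute value. Under $\gamma^2$ we have $\Pr(|\cos|>t)\le2e^{-dt^2/2}$. Since $\alpha^2=o(d)$,
$$\iint_{\text{not typical}}e^{\alpha^2|\langle\Phi(x),\Phi(y)\rangle|}\,d\bar\gamma\,d\bar\gamma\lesssim e^{-\sqrt d/4}.\tag{19}$$
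On typical pairs, $|\langle\Phi(x),\Phi(y)\rangle|\le(nd)^{-10}$. Therefore
$$\operatorname{Var}(Z/\bar Z)=\iint\big(e^{\alpha^2\langle\Phi(x),\Phi(y)\rangle}-1\big)\,d\bar\gamma\,d\bar\gamma\lesssim(nd)^{-9}.$$
So $(Z/\bar Z)^n\to1$ in probability.

Now draw the data from $\gamma_W$. By (19), the probability that $Z\ge\bar Z/2$ and some pair of observations is not typical is $O(n^2e^{-\sqrt d/4})=o(1)$. To bound the success probability from above, we may thus restrict to typical data and replace $Z^n$ by $\bar Z^n$ in the joint density of $\mathsf T$ and the data. This costs a factor $1+o(1)$ and an additive $o(1)$.

After this replacement, complete the square in $\mathsf T$. The data have density $1+o(1)$ with respect to $\gamma^n$, uniformly on the typical set. Given the data, $\mathsf T$ is Gaussian with mean $-\alpha\sum_j\Phi(X_j)$ and identity covariance. The Gram matrix of the $\Phi(X_i)$ differs from the identity by at most $(nd)^{-10}$ in each entry. So, up to $o(1)$ in total variation,
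$$W(X_i)=-\alpha^2+\omega s\zeta_i,$$
with the $\zeta_i$ independent standard Gaussians, independent of the data. Lemma A.2 gives the bound (18) for the average error of $\hat\imath$ under the laws $\gamma_W$.

*Step 2: $W$ has small curvature as seen from most points.* The $j$-th derivatives of $\Phi$ in unit directions have norm $O((k/d)^{j/2})$ for $j\le3$. To see this, let $\theta(t)$ be the direction of $x+tu$, where $|u|=1$ and $|x|\asymp\sqrt d$. The squared norm of the $j$-th derivative of $\theta(t)^{\otimes k}$ is $\partial_t^j\partial_{t'}^j(\theta(t)\cdot\theta(t'))^k$ at $t=t'$. The first derivatives of $\theta(t)\cdot\theta(t')$ vanish there, so each factor $k$ uses at least two derivatives. Each derivative contributes $O(d^{-1/2})$. The product rule and polarization complete the bound.

Fix $x$, and put $r_0=\sqrt{d/k}$ and $M=\alpha k/\sqrt d$. Consider two Gaussian processes, with $|u|,|v|\le1$.

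- The process $\nabla^2W(y)(u,v)$, for $|y-x|\le r_0$, has standard deviation $O(M/\sqrt d)$. Its $L^2$ increments are at most $CMd^{-1/2}(|\Delta u|+|\Delta v|+|\Delta y|/r_0)$.
- The process $u\cdot\nabla W(y)$, for $|y-x|\le2^jr_0$, has standard deviation $O(Mr_0/\sqrt d)$. Its $L^2$ increments are at most $CMd^{-1/2}(r_0|\Delta u|+|\Delta y|)$.

We use the Sudakov–Fernique and Borell–TIS inequalities (Adler and Taylor, 2007). Comparison with a linear process shows that the expected suprema are $O(M)$ and $O(M2^jr_0)$. After enlarging the constants, the suprema exceed these bounds with probabilities at most $e^{-2d}$ and $e^{-2\cdot4^jd}$. Summing over $j\ge0$ gives $\Pr(x\notin G)\le e^{-d}$, where
$$G:=\{x:|\nabla W(y)-\nabla W(x)|\le CM|y-x|\text{ for all }y\}.$$
By Markov's and the Cauchy–Schwarz inequalities, with probability tending to one,
$$0\in G,\qquad\gamma(G^c)\le e^{-d/2},\qquad\int_{G^c}e^{-W}d\gamma\le e^{-d/4},\qquad Z\ge1/2.\tag{20}$$

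*Step 3: passing to the class.* We use the following extension theorem (Le Gruyer, 2009; Azagra et al., 2018). Suppose that, for all $x,y$ in a set $G$,
$$|\nabla W(y)-\nabla W(x)|\le M'|y-x|,\qquad|W(y)-W(x)-\nabla W(x)\cdot(y-x)|\le M'|y-x|^2.$$
Then some $\widetilde W$ on $\mathbb R^d$ has the same values and gradients on $G$ and satisfies $\operatorname{Lip}(\nabla\widetilde W)\le CM'$, with $C$ absolute.

Our set $G$ satisfies both conditions with $M'=CM$, the second by integration along segments. For small $c_2$ we get $\operatorname{Lip}(\nabla\widetilde W)\le\eta_0$. On the event (20), $\widetilde W$ and its gradient vanish at $0$, so $|\widetilde W(x)|\le\eta_0|x|^2/2$. Consequently,
$$\int_{G^c}e^{-\widetilde W}d\gamma\le e^{-d/4}(1-2\eta_0)^{-d/4}\le e^{-d/8}.$$
Thus $\gamma_W$ and $\gamma_{\widetilde W}$ both give $G^c$ probability $o(1/n)$, and their densities are proportional on $G$. The error probabilities of $\hat\imath$ under the two laws differ by $o(1)$, uniformly on (20). So the worst-case error over the class is at least the average error of Step 1, minus $o(1)$. This proves (18).

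#### A.4.2 Large samples

Let $s$ satisfy $\ell\ge sd^{3/2}$ for large $d$. Here $\omega=\rho^2\le e^{-2s\sqrt d}$. Define $r_n$ by $\gamma(|x|\le r_n)=1/n$. Stirling's formula gives $r_n^2\sim\rho^2d/e$, so $r_n\to0$. Put $u=sr_n/\sqrt d$.

Take a smooth $\phi$ with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $\theta$ uniform on the unit sphere, let
$$W(x)=c_3u^2\,\phi\Big(\frac{|x|-r_n}u\Big)\sin\Big(\frac{\theta\cdot x}u\Big).$$
For small $c_3$, independent of $s$, we have $\operatorname{Lip}(\nabla W)\le\eta_0$ for large $d$.

The function $W$ is supported in $S=\{|x|\le r_n+2u\}$, and $n\gamma(S)\le(1+2s/\sqrt d)^d\le e^{2s\sqrt d}$. Hence the chi-square divergence satisfies
$$n\,\chi^2(\gamma_W\|\gamma)\lesssim n\gamma(S)\,u^4\lesssim s^4e^{-2s\sqrt d}\to0.$$
Up to $o(1)$ in total variation, the data therefore have law $\gamma^n$ and are independent of $\theta$.

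With probability tending to one, the following hold.

- At most $e^{3s\sqrt d}$ observations lie in $S$, and all of them have norm $r_n(1+o(1))$.
- Their pairwise cosines are at most $d^{-1/5}$ in absolute value, by a union bound.
- The $J+1$ smallest norms are below $r_n+u$.

Condition on such data, and put $\xi_i=W(X_i)/\omega$. Consider the indices $I_1,\dots,I_J$, together with $\hat\imath$ if $X_{\hat\imath}\in S$. Their directions are asymptotically orthogonal, so the variables $\sqrt d\,\theta\cdot X_i/|X_i|$ converge jointly to independent standard Gaussians.

Since $u^2/\omega\to s^2/e$, the variables $\xi_{I_j}$ converge to $Y_j=c's^2\sin(\zeta_j/s)$ with $c'=c_3/e$. The variable $\xi_{\hat\imath}$ is either zero, or a factor in $[0,1]$ times a variable converging jointly to an independent copy $Y_0$. By the portmanteau theorem, Lemma A.2 applies with $\pi=\Pr(\min_{1\le j\le J}Y_j+r<\min\{Y_0,0\})$. This proves (18) and completes the proof of Theorem 5.2. $\square$

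## References

C. Abraham, G. Biau, and B. Cadre. Simple estimation of the mode of a multivariate density. *Canadian Journal of Statistics*, 31(1):23–34, 2003.

R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.

E. Arias-Castro, W. Qiao, and L. Zheng. Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. arXiv:2104.07870, 2021.

D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 274:3003–3032, 2018.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

K. Baliga. Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425, 2026.

P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.

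P. Bizeul and B. Klartag. Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755, 2026.

L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214:547–563, 2000.

S. Dasgupta and S. Kpotufe. Optimal rates for k-NN density and mode estimation. *Advances in Neural Information Processing Systems*, 27:2555–2563, 2014.

D. Fonseca, M. Junca, and M. Avella. Mode estimation via Optimal Transport metric. Manuscript, n.d.

B. Helffer and J. Sjöstrand. On the correlation for Kac-like models in the convex case. *Journal of Statistical Physics*, 74:349–409, 1994.

C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics*, 104:1–19, 1986.

T. Kirschstein, S. Liebscher, G. Porzio, and G. Ragozini. Minimum volume peeling: a robust nonparametric estimator of the multivariate mode. *Computational Statistics & Data Analysis*, 93:456–468, 2016.

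E. Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geometric and Functional Analysis*, 19:1101–1118, 2009.

E. Milman. Spectral estimates, contractions and hypercontractivity. *Journal of Spectral Theory*, 8:669–714, 2018.

E. Parzen. On estimation of a probability density function and mode. *Annals of Mathematical Statistics*, 33(3):1065–1076, 1962.

W. Polonik. Minimum volume sets and generalized quantile processes. *Stochastic Processes and their Applications*, 69:1–24, 1997.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

T. Sager. An iterative method for estimating a multivariate mode and isopleth. *Journal of the American Statistical Association*, 74:329–339, 1979.

C. Scott and R. Nowak. Learning minimum volume sets. *Journal of Machine Learning Research*, 7:665–704, 2006.

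A. Tsybakov. Recursive estimation of the mode of a multivariate distribution. *Problems of Information Transmission*, 26:31–37, 1990.
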